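# The Cost of Improving on Scalar Expectation Propagation: Query and Low-Degree Circuit Bounds for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çakmak and Opper used free probability to replace the matrix inversions of diagonal expectation propagation (EP) by scalar updates, and suggested that correction terms might improve the resulting method. We determine what an improvement costs in the linear model with $K$ unknowns, a proportional i.i.d. Gaussian design and Gaussian noise. The prior is known, i.i.d., smooth, strongly log-concave and not Gaussian.

The total excess risk of scalar EP over the posterior mean is $\mathcal E_0+o(1)$ for an explicit $\mathcal E_0$ of order one. No algorithm limited to $o(K)$ matrix–vector products does asymptotically better. The column norms of the design lower the excess risk to an explicit $\mathcal E_1$ at nearly quadratic cost.

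We then consider arithmetic circuits of degree $K^{o(1)}$, chosen after polylogarithmically many matrix–vector products. Gaining any further constant factor takes $K^{\omega_\star-o(1)}$ nonscalar multiplications, while $K^{\omega_\star+\varepsilon}$ suffice to make the excess risk vanish. Here $\omega_\star\in[2,\omega]$ is the exponent of approximate matrix multiplication, whose value we do not determine.

## I. Introduction

We study the computation of the posterior mean $m=\mathbb E[w^0\mid X,y]$ in the model
$$y=Xw^0+\eta. \tag{1}$$
The $N\times K$ matrix $X$ has columns $x_k$ and i.i.d. $\mathcal N(0,1/N)$ entries, with $N/K\to\alpha\in(0,\infty)$. The noise is $\eta\sim\mathcal N(0,I)$. The entries of $w^0$ are i.i.d. with a known density proportional to $e^{-V}$, where $V\in C^2$ and $0<a\le V''\le b$. The three are independent, and these assumptions hold throughout. Rescaling the prior gives every signal-to-noise ratio.

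The excess risk of an estimator $\hat m$ is
$$\mathcal R(\hat m)\triangleq\mathbb E\|\hat m-w^0\|^2-\mathbb E\|m-w^0\|^2=\mathbb E\|\hat m-m\|^2. \tag{2}$$
It is not divided by $K$.

Diagonal EP [2], [3] repeatedly computes the diagonal of a matrix $(\Lambda+X^\top X)^{-1}$. Çakmak and Opper [1] showed that, under asymptotic freeness, one scalar asymptotically determines this diagonal. This reduces the cost of an iteration from cubic to quadratic. They also proposed to correct for deviations from freeness by keeping further terms of a resolvent series.

Even a Gaussian matrix deviates from freeness at finite $K$. We compute the resulting excess risk and show that it has two parts. One comes from the column norms of $X$ and is cheap to remove. For low-degree circuits, removing a fixed fraction of the other has the same exponent as approximately multiplying two matrices. An algorithm with $o(K)$ matrix–vector products removes neither.

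### A. Related Works

Local laws such as [4] bound the error of the free approximation, but not the cost of correcting it. Message passing is known to be optimal among first-order methods [5] and, in rank-one estimation, among low-degree polynomials [6], [7]. These results concern the leading term of the risk, which scalar EP already attains in our model.

For TAP approximations in linear models, [8] proves consistency of the marginals. For the spherical prior, [9] proves a total squared error $O_P(1)$. The closest analytic work is that of Huang, Montanari and Pham [10]. They reach error $o(1)$ in spherical spin glasses by adding a resolvent correction to a TAP fixed point. Our expansion (12) is an analogue for product priors; see also the formal corrections to EP in [11]. Our main contribution is the complexity of such a correction.

Matrix–vector lower bounds are known for sampling [12] and for recovering prescribed entries of a matrix [13]. The closest hardness result is [14], which reduces triangle detection to accurate estimation of spectral sums of worst-case matrices. Our bounds hold for typical data from (1), identify the exact error at which the cost changes, and have a matching circuit exponent.

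Extracting a bilinear algorithm from the derivatives of a circuit goes back to Strassen and to Baur and Strassen [15]. We also use Gaussian conditioning [16], cavity and leave-one-out arguments [17], and the random sign device of [1].

### B. Outline

Section II defines $\omega_\star$. Section III gives the EP equations and the cost models. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Approximate Matrix Multiplication

Let $\mathsf M_n(Y_1,Y_2,Y_3)=\operatorname{tr}(Y_1Y_2Y_3)$ on real $n\times n$ matrices. As a tensor it has $\|\mathsf M_n\|_F^2=n^3$. The rank of a trilinear form $T$ is the least number of products of three linear forms that sum to $T$.

**Definition 1.** For $T$ of the same format as $\mathsf M_n$, let $\rho(T)=|\langle T,\mathsf M_n\rangle|/(n^{3/2}\|T\|_F)$. Set
$$\omega_\star\triangleq\inf\left\{\log_n\frac{\operatorname{rank}T}{\rho(T)^2}\;:\;n\ge2,\ \rho(T)>0\right\}.$$

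Thus every $T$ satisfies
$$\langle T,\mathsf M_n\rangle^2\le n^{3-\omega_\star}\operatorname{rank}(T)\,\|T\|_F^2. \tag{3}$$

After optimal rescaling, the bilinear algorithm given by $T$ multiplies two independent Gaussian matrices with relative mean squared error $1-\rho(T)^2$. Averaging over random rotations reduces this error at a proportional cost in rank (Appendix A-F). So $\omega_\star$ is the exponent of bilinear matrix multiplication at fixed relative error. Related notions appear in the work of Alman and Zhang on the light bulb problem [18] and in [19].

Viewed as an $n^2\times n^4$ matrix, $\mathsf M_n$ has all singular values equal to $\sqrt n$. Hence $\omega_\star\ge2$. Taking $T=\mathsf M_n$ gives $\omega_\star\le\omega$, the usual exponent, for which [20] reports $\omega\le9/4$.

## III. The EP Fixed-Point Equations

For $s\in\mathbb R$ and $\ell\ge0$, let $\nu_{s,\ell}(w)\propto e^{-V(w)-\ell w^2/2+\gamma w}$, with $\gamma$ chosen so that the mean is $s$. Write $v(s,\ell)$ for its variance and $\kappa(s,\ell)$ for its third cumulant, and put $\Gamma(s,\ell)=\gamma-\ell s$. These functions act on vectors coordinatewise. For a positive diagonal matrix $\Lambda$, define
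$$\Sigma\triangleq(\Lambda+X^\top X)^{-1},\qquad L_k\triangleq1/\Sigma_{kk}-\Lambda_k. \tag{4}$$
In the notation of [1], $\Lambda$ is $\Lambda_{1w}$ and $L$ is the diagonal of $\Lambda_{2w}$. Diagonal EP requires $X^\top(Xs-y)+\Gamma(s,L)=0$ and $\Lambda_k=1/v(s_k,L_k)-L_k$.

Scalar EP replaces $L$ by one number. We use its R-transform version [1, Sec. III-A], which needs no singular value decomposition. Its fixed point $(\mu,\lambda)$, which is also that of approximate message passing, is the common zero of
$$\Phi_1(s,\ell)\triangleq X^\top(Xs-y)+\Gamma(s,\ell), \tag{5}$$
$$\Phi_2(s,\ell)\triangleq\ell+\frac1N\sum_k\ell\,v(s_k,\ell)-1. \tag{6}$$
It is unique by Lemma 1. Let $v_k,\kappa_k$ be the values at $(\mu_k,\lambda)$. Define diagonal matrices by $\Lambda_k=1/v_k-\lambda\in[a,b]$ and $D_k=\kappa_k/(2v_k)$. Then
$$v_k=\frac1{\Lambda_k+\lambda},\qquad \lambda+\frac\lambda N\sum_kv_k=1,\qquad \theta\triangleq\frac{\lambda^2}N\sum_kv_k^2. \tag{7}$$
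Both $\lambda$ and $\theta$ are bounded away from zero, and $\theta\le1-\lambda$. Finally, put
$$\zeta_k\triangleq\frac{v_k-\Sigma_{kk}}{v_k^2},\qquad \zeta_k^{\rm c}\triangleq\lambda(\|x_k\|^2-1). \tag{8}$$
The vector $\zeta$ is the error of the free approximation. Since $L_k\ge0$, we have $\zeta_k=L_k-\lambda+O((L_k-\lambda)^2)$.

### A. Two measures of cost

A *query algorithm* knows $y$ and sees $X$ only through $q$ adaptively chosen products $Xu$ or $X^\top u$. It may use randomness and arbitrary measurable computations.

A *circuit algorithm* first runs a query algorithm with $(\log K)^{O(1)}$ products. This phase outputs a division-free arithmetic circuit with real constants, and the estimate is the value of that circuit at the entries of $X$. The *size* $S$ bounds the number of multiplications of two nonconstant quantities; linear operations are free. The *degree* $d$ bounds the degrees of the output polynomials.

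The first phase can run scalar EP. The second can then add any polynomial correction whose coefficients depend on the result, such as a truncated polynomial expansion of $\Sigma$.

## IV. The Main Result

Define
$$e\triangleq\frac{\lambda^2}{2(1-\theta)^2}\,\frac1N\sum_k\kappa_k^2,\qquad \mathcal E_0\triangleq\mathbb E[e],\qquad \mathcal E_1\triangleq\mathbb E[\theta e]. \tag{9}$$

**Theorem 1.** *In model (1), the following hold with a constant $C$ depending only on $V$ and $\alpha$.*

1. *Scalar EP has $\mathcal R(\mu)=\mathcal E_0+o(1)$, and $O(\log^2K)$ products suffice to attain this value. Every query algorithm has*
$$\mathcal R(\hat m)\ge\mathcal E_0-Cq/K-o(1). \tag{10}$$

2. *A circuit algorithm of size $O(K^2\log K)$ and degree $O(\log K)$ attains $\mathcal E_1+o(1)$. Every circuit algorithm of degree $d\le K^{1/4}$ has*
$$\mathcal R(\hat m)\ge\mathcal E_1-C(d+\log K)^3S/K^{\omega_\star}-o(1). \tag{11}$$

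3. *For each $\varepsilon>0$, a circuit algorithm of size $O(K^{\omega_\star+\varepsilon})$ and degree $O(\log K)$ has $\mathcal R(\hat m)=o(1)$.*

*Moreover, $\mathcal E_0=O(1)$. If the prior is not Gaussian, then $\mathcal E_1$ and $\mathcal E_0-\mathcal E_1$ are bounded away from zero for large $K$.*

*Proof.* See Appendix B.

Fix a non-Gaussian prior and $\delta\in(0,1)$. By the theorem, the size needed at degree $K^{o(1)}$ to reach $\mathcal R\le\delta\mathcal E_1$ has exponent exactly $\omega_\star$, whatever the value of $\delta$.

The link to [1] is the expansion
$$\mathbb E\|m-\mu+\Sigma D\zeta\|^2\to0. \tag{12}$$
We use it to reduce Theorem 1 to a statement about deterministic precisions.

**Theorem 2.** *Let $\Lambda,D$ be deterministic diagonal matrices with $a\le\Lambda_k\le b$ and $\|D\|=O(1)$. Define $\lambda>0$, $v_k$, $\theta$, $\zeta$ and $\zeta^{\rm c}$ by (7) and (8). Consider either of the cases*
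$$B=I,\quad e=\frac{2K\lambda^2}{N(1-\theta)};\qquad\qquad B=\Sigma D,\quad e=\frac{2\lambda^2\sum_kD_k^2v_k^2}{N(1-\theta)^2}.$$
*Measure an output $f$ by $\mathbb E\|f-B\zeta\|^2$. Then $f=0$ has error $e+o(1)$, and $f=B\zeta^{\rm c}$ has error $\theta e+o(1)$. The bounds (10) and (11) hold with $e$ and $\theta e$ in place of $\mathcal E_0$ and $\mathcal E_1$, and part 3 of Theorem 1 holds as well. All estimates are uniform in $\Lambda$ and $D$.*

*Proof.* See Appendix A.

The case $B=I$ is the variance update of diagonal EP. For our designs and deterministic $\Lambda$, it shows that the mean squared error in [1, Theorem 1.1] is $(2+o(1))\lambda^2/(N(1-\theta))$ per coordinate. Even the constant cannot be improved with $o(K)$ products.

## V. Summary and Outlook

In model (1), scalar EP is optimal among algorithms with $o(K)$ matrix–vector products, including the constant-order term of the risk. After a correction by column norms, further improvement by low-degree circuits has the exponent of approximate matrix multiplication.

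We do not know whether $\omega_\star=\omega$. The circuit bound is superquadratic only if $\omega_\star>2$, which would imply $\omega>2$. By part 3 of Theorem 1, a better exponent is impossible. Circuits of unrestricted degree, other invariant designs and spike-and-slab priors are not covered.

## Appendix A. Proof of Theorem 1: Preliminaries

### A. Conventions and standard tools

Write $Y\prec K^s$, or $Y=O_\prec(K^s)$, if $\|Y\|_{L^p}\le C_{p,\varepsilon}K^{s+\varepsilon}$ for all $p\ge1$ and $\varepsilon>0$, uniformly in any indices. Vectors carry the Euclidean norm and matrices the operator norm, unless marked otherwise. Such bounds may be multiplied, and maximized over polynomially many indices.

The event $\Omega=\{\|X\|\le C,\ \max_k\|x_k\|^2\le2\}$ fails with probability at most $Ce^{-cK}$. Apart from the outputs of arbitrary algorithms, all our variables have polynomially bounded $L^p$ norms. For these variables we discard events of superpolynomially small probability without comment. We write $\operatorname{Tr}=N^{-1}\operatorname{tr}$.

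We use three standard facts.

*Brascamp–Lieb inequality* [21]. Under a density proportional to $e^{-U}$ with $\nabla^2U\succeq H\succ0$, we have $\operatorname{Var}f\le\mathbb E[\nabla f^\top H^{-1}\nabla f]$.

*Gaussian Poincaré inequality* [22]. A vector-valued function of i.i.d. $\mathcal N(0,1/N)$ variables satisfies
$$\|f-\mathbb Ef\|_{L^p}\le C_pN^{-1/2}\big\|\,\|\nabla f\|_F\big\|_{L^p}. \tag{13}$$
In particular, $x_k^\top Mx_k-\operatorname{Tr}M\prec K^{s-1}$ if $M$ is independent of $x_k$ and $\|M\|_F\prec K^s$.

*Gaussian conditioning* [16]. Let $\mathcal F$ be the transcript of a query algorithm, including its seed. Let $Q_L,Q_R$ project onto the orthogonal complements of its left and right queries. Then $X-Q_LXQ_R$ is $\mathcal F$-measurable. Given $\mathcal F$, the matrix $Q_LXQ_R$ has the law of $Q_LGQ_R$, where $G$ is an independent copy of $X$.

Finally, for a small constant $\tau>0$, define
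$$P_0=0,\qquad P_{j+1}=P_j-\tau(\Lambda P_j+X^\top XP_j-I). \tag{14}$$
On $\Omega$ this iteration contracts by the factor $1-\tau a$. For a suitable $J=O(\log K)$, the matrix $P\triangleq P_J$ therefore satisfies $\|P-\Sigma\|\prec K^{-5}$. Applying $P$ to a vector takes $O(\log K)$ products. Let $\hat B$ denote $B$ with $\Sigma$ replaced by $P$.

### B. Stability of scalar EP

**Lemma 1.** *For all $X$ and $y$, the maps (5) and (6) have a unique common zero with $\lambda\ge0$. For all $s\in\mathbb R^K$ and $\ell\in[0,1]$,*
$$\|s-\mu\|+\sqrt K|\ell-\lambda|\le C\big(\|\Phi_1(s,\ell)\|+\sqrt K|\Phi_2(s,\ell)|\big).$$
*In model (1), $O(\log^2K)$ products compute $(\mu,\lambda)$ with error $O_\prec(K^{-10})$.*

*Proof.* For a single coordinate, put $u=w-s$, $\delta=\kappa/(2v)$ and $\sigma=\operatorname{Var}(u^2-2\delta u)$. We have $\partial_s\log\nu=u/v$ and $\partial_\ell\log\nu=-(u^2-v-2\delta u)/2$. Hence
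$$\partial_s\Gamma=1/v-\ell=:\Lambda,\qquad\partial_\ell\Gamma=\delta,\qquad\partial_sv=2\delta,\qquad\partial_\ell v=-\sigma/2. \tag{15}$$
The Brascamp–Lieb and Cramér–Rao inequalities give $\Lambda\in[a,b]$. All further derivatives are polynomials in $1/v$ and the central moments, so they are bounded for $\ell\le2$.

Let $\ell>0$. We need the following form of an inequality from [23]:
$$\operatorname{Var}f\le\frac{(\mathbb Ef')^2}{\ell}+\frac{\operatorname{Var}f'}{2\ell}. \tag{16}$$
To prove it for a polynomial $f$, write $\nu=e^{-U}$, so that $U''\ge\ell$. Let $h$ be the solution of $U'h-h'=f-\mathbb Ef$ of polynomial growth. Integration by parts gives $\operatorname{Var}f=\mathbb Ef'h=\mathbb E(h'^2+U''h^2)$. Therefore
$$\operatorname{Var}f=2\mathbb Ef'h-\mathbb E(h'^2+U''h^2)\le2\mathbb Ef'h-2\ell\operatorname{Var}h-\ell(\mathbb Eh)^2.$$
Maximizing over the mean and the centered part of $h$ gives (16).

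For $f=u^2-2cu$, (16) reads $\sigma+4v(c-\delta)^2\le(4c^2+2v)/\ell$. The choice $c=-\ell\delta/\Lambda$ yields $\sigma/2+2\delta^2/\Lambda\le v/\ell$.

The map $\Phi_1(\cdot,\ell)$ is the gradient of an $a$-strongly convex function. Its unique zero $s(\ell)$ satisfies $s'(\ell)=-\Sigma\delta$, where $\Sigma$ and $\delta=(\delta_k)$ are evaluated along this curve. Since $\Sigma\preceq\Lambda^{-1}$,
$$-\frac{d}{d\ell}\sum_kv_k=\sum_k\frac{\sigma_k}2+2\delta^\top\Sigma\delta\le\frac1\ell\sum_kv_k.$$
So $\varphi(\ell)=\Phi_2(s(\ell),\ell)$ has slope at least one. As $\varphi(0)<0<\varphi(1)$, it has a unique zero.

The stability bound follows from $\|s-s(\ell)\|\le\|\Phi_1(s,\ell)\|/a$, $|\ell-\lambda|\le|\varphi(\ell)|$ and $\|s'\|\le C\sqrt K$. To compute the zero, bisect on $\ell$ and evaluate $s(\ell)$ by $O(\log K)$ gradient steps. ∎

### C. Fluctuations in the local law

In the rest of this appendix, $\Lambda$ and $D$ are as in Theorem 2. Put
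$$A=I-X\Sigma X^\top=(I+X\Lambda^{-1}X^\top)^{-1},\qquad\zeta^\circ=\zeta-\zeta^{\rm c}.$$
The norms of $\Sigma$, $X\Sigma$ and $A$ are bounded for all $X$. With $\mathbf e_k$ the coordinate vectors,
$$\nabla_X\zeta_k=2v_k^{-2}X\Sigma\mathbf e_k\mathbf e_k^\top\Sigma. \tag{17}$$
Let $\Pi$ be the $L^2$ projection onto the orthogonal complement of the polynomials in $X$ of degree at most two.

**Lemma 2.**

1. *$\operatorname{Tr}A-\lambda\prec K^{-1}$ and $\mathbb E\zeta\prec K^{-1/2}$. For deterministic unit vectors $u$, both $u^\top\zeta$ and $u^\top\zeta^{\rm c}$ are $O_\prec(K^{-1/2})$.*
2. *$\|\zeta^\circ-\Pi\zeta\|_{L^2}=o(1)$.*
3. *$\mathbb E\|B\zeta\|^2=e+o(1)$ and $\mathbb E\|B\zeta^\circ\|^2=\theta e+o(1)$.*

*Proof.* 1) Let $A_k$ be $A$ with column $k$ of $X$ removed. The Schur complement formula and interlacing give
$$L_k=x_k^\top A_kx_k,\qquad|\operatorname{Tr}A-\operatorname{Tr}A_k|\le\frac1N,\qquad\operatorname{Tr}A+\frac1N\sum_k\frac{L_k}{\Lambda_k+L_k}=1.$$
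Put $\bar\lambda=\mathbb E\operatorname{Tr}A$. Since $\nabla\operatorname{tr}A=-2AX\Sigma$, (13) gives $\operatorname{Tr}A-\bar\lambda\prec K^{-1}$. Both $\mathbb E(L_k-\bar\lambda)$ and $\mathbb E(L_k-\bar\lambda)^2$ are $O(1/K)$.

Expand the last identity around $\bar\lambda$ and take expectations. This shows that $\bar\lambda$ solves the equation for $\lambda$ in (7) up to $O(1/K)$. That equation has slope at least one, so $\bar\lambda-\lambda=O(1/K)$. Consequently
$$\zeta_k=x_k^\top A_kx_k-\operatorname{Tr}A_k+O_\prec(K^{-1}),\qquad\zeta_k^\circ=x_k^\top\big(A_k-(\operatorname{Tr}A_k)I\big)x_k+O_\prec(K^{-1}). \tag{18}$$
This bounds $\mathbb E\zeta$. By (17), $\|\nabla(u^\top\zeta)\|_F\le C$. Also $\|\nabla(u^\top\zeta^{\rm c})\|_F\le2\|X\|$. Now apply (13).

2) Given the other columns, the traceless quadratic form in (18) is orthogonal to all affine functions of $x_k$. Its matrix has mean zero by rotation invariance, so it is also orthogonal to quadratic polynomials in $x_k$ alone. Hence $\Pi$ fixes it. Since $\Pi\zeta^{\rm c}=0$, the claim follows.

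3) Implicit differentiation of (7) gives
$$\partial_t\lambda(t\Lambda)\big|_{t=1}=\lambda-\frac{\lambda^2}{1-\theta},\qquad\partial_t\lambda(\Lambda+tI)\big|_{t=0}=\frac\theta{1-\theta}.$$
Along the first path $\partial_tA=A-A^2$, and along the second $\partial_t\Sigma=-\Sigma^2$. Second derivatives are bounded. Taking finite differences of step $K^{-1/4}$ in part 1 therefore gives
$$\operatorname{Tr}A^2=\frac{\lambda^2}{1-\theta}+O_\prec(K^{-1/4}),\qquad(\Sigma^2)_{kk}=\frac{v_k^2}{1-\theta}+O_\prec(K^{-1/4}).$$
By (18), it follows that
$$N\,\mathbb E\zeta_k^2=\frac{2\lambda^2}{1-\theta}+o(1),\qquad N\,\mathbb E(\zeta_k^\circ)^2=\frac{2\lambda^2\theta}{1-\theta}+o(1).$$
This settles the case $B=I$.

For a diagonal sign matrix $Z$, the substitution $X\mapsto XZ$ fixes $\zeta$ and $\zeta^\circ$ and sends $\Sigma$ to $Z\Sigma Z$. Averaging over $Z$ gives $\mathbb E\|\Sigma D\zeta\|^2=\sum_kD_k^2\,\mathbb E[(\Sigma^2)_{kk}\zeta_k^2]$, and likewise for $\zeta^\circ$. This settles the case $B=\Sigma D$. ∎

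Part 3 gives the two error values in Theorem 2. Both lower bounds will follow by completing a square:
$$|\mathbb Ef^\top z|\le\delta\|f\|_{L^2}\quad\Longrightarrow\quad\mathbb E\|f-z\|^2\ge\mathbb E\|z\|^2-\delta^2. \tag{19}$$

### D. Proof of Theorem 2: the query bound

We may assume that the output $f$ is square integrable. Append $O(\log K)$ products, so that $\hat B^\top f$ is measurable with respect to the final transcript $\mathcal F$. We may also take each query $u$ to be a unit vector orthogonal to the earlier queries on the same side.

Consider the martingale $\mathbb E[\zeta\mid\mathcal F_j]$ along the queries. By Gaussian conditioning, each increment is a function of one fresh Gaussian vector. By (17), for a right or a left query respectively,
$$\sum_k\|(\nabla\zeta_k)u\|^2\le C\|\Sigma u\|^2\le C,\qquad\sum_k\|u^\top\nabla\zeta_k\|^2\le C\|\Sigma X^\top u\|^2\le C.$$
Jensen's inequality and (13) bound the second moment of each increment by $C/N$. With Lemma 2.1, this gives
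$$\mathbb E\big\|\mathbb E[\zeta\mid\mathcal F]\big\|^2\le Cq/K+o(1).$$

Now $\mathbb Ef^\top\hat B\zeta=\mathbb E\big[f^\top\hat B\,\mathbb E[\zeta\mid\mathcal F]\big]$. Moreover $\|B\|\le C$, $\|\hat B-B\|\prec K^{-5}$ and $\|\zeta\|\le C\sqrt K$. Hence (19) applies to $z=B\zeta$ with $\delta^2=Cq/K+o(1)$. ∎

### E. Proof of Theorem 2: the circuit bound

**Lemma 3.** *If a scalar polynomial is computed with $S$ nonscalar multiplications, its third derivative at any point has rank at most $6S$.*

*Proof.* Write each product as a difference of two squares. Let $u_1,\dots,u_{2S}$ be the quantities that are squared, and let $g_j=\nabla u_j$ at the given point. We have
$$\nabla^2(u_j^2)=2g_j\otimes g_j+2u_j\nabla^2u_j,\qquad\nabla^3(u_j^2)=6\operatorname{Sym}(g_j\otimes\nabla^2u_j)+2u_j\nabla^3u_j.$$
By induction along the circuit, every Hessian lies in the span of the $g_j\otimes g_j$. Likewise, every third derivative has the form $\sum_j\operatorname{Sym}(g_j\otimes g_j\otimes h_j)$ for some vectors $h_j$. Each of these $2S$ terms has rank at most three. ∎

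Let $f$ have size $S$ and degree $d\le K^{1/4}$. Put $f_1=f-\hat B\zeta^{\rm c}$ and $g=\hat B^\top f_1$. Both have degree at most $d'=d+O(\log K)$.

We have $\|g\|_{L^2}\le C\|f_1\|_{L^2}$. On $\Omega$ this holds because $\|\hat B\|\le C$. Off $\Omega$ it follows from Cauchy–Schwarz and the hypercontractive bound $\|f_1\|_{L^4}\le3^{d'/2}\|f_1\|_{L^2}$. Lemma 2.2 now gives
$$|\mathbb Ef_1^\top B\zeta^\circ|\le|\mathbb Eg^\top\Pi\zeta|+o(1)\|f_1\|_{L^2}. \tag{20}$$

*Step 1: passing to third derivatives.* Let $Z$ be an independent vector of uniform signs, and set $F=Z^\top g$ and $H=Z^\top\zeta$. Then $\mathbb E[F\,\Pi H]=\mathbb Eg^\top\Pi\zeta$ and $\mathbb EF^2=\mathbb E\|g\|^2$.

Let $X_t=tX+\sqrt{1-t^2}\,G$. The coefficient of $t^j$ in $\mathbb E[F(X)H(X_t)]$ is the inner product of the Hermite components of degree $j$. Taylor's formula and Gaussian integration by parts give
$$\mathbb E[F\,\Pi H]=\frac1{2N^3}\int_0^1(1-t)^2\,\mathbb E\big\langle\nabla^3F(X),\nabla^3H(X_t)\big\rangle\,dt. \tag{21}$$
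The Hermite expansion also gives $\mathbb E\|\nabla^3F\|_F^2\le(Nd')^3\,\mathbb EF^2$.

*Step 2: the tensor $\nabla^3H$.* Put $n=N+K$ and
$$\mathcal G=\begin{pmatrix}\Lambda&X^\top\\X&-I\end{pmatrix}^{-1}=\begin{pmatrix}\Sigma&\Sigma X^\top\\X\Sigma&-A\end{pmatrix},\qquad\hat Y=\begin{pmatrix}0&Y^\top\\Y&0\end{pmatrix}.$$
Then $\|\mathcal G\|\le C$ for every $X$. Up to an additive constant, $H=-\operatorname{tr}(W\mathcal G)$ with $W=\operatorname{diag}(Z_k/v_k^2)\oplus0$. Thus $\nabla^3H[Y_1,Y_2,Y_3]$ is the sum, over the six orderings of its arguments, of
$$\mathsf M_n(\mathcal GW\mathcal G\hat Y_1,\ \mathcal G\hat Y_2,\ \mathcal G\hat Y_3).$$

The three linear maps applied to $Y_1,Y_2,Y_3$ are bounded in Frobenius norm. Applying their adjoints to a tensor does not increase its rank. Hence (3) gives, for every tensor $T_0$ and at every point,
$$\langle T_0,\nabla^3H\rangle^2\le Cn^{3-\omega_\star}\operatorname{rank}(T_0)\|T_0\|_F^2. \tag{22}$$
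Since $\|\mathsf M_n(Y,\cdot,\cdot)\|_F^2=n\|Y\|_F^2$, we also have
$$\|\nabla^3H[Y,\cdot,\cdot]\|_F^2\le Cn\|Y\|_F^2. \tag{23}$$

*Step 3: the tensor $T=\nabla^3F(X)$.* Write $F=u_1^\top f-u_2^\top\zeta^{\rm c}$, where $u_1=\hat BZ$ and $u_2=\hat B^\top\hat BZ$. These two vectors are computed by $O(\log K)$ products.

Fix $X$ and $Z$. Let $\mathcal U$ be the space of matrices that annihilate all the queries in this computation, each on its own side. It has codimension $O(n\log K)$, and $u_1,u_2$ are constant on $X+\mathcal U$.

Let $Q$ be the orthogonal projection onto $\mathcal U$. Since $\zeta^{\rm c}$ is quadratic, Lemma 3 shows that $T_0=Q^{\otimes3}T$ has rank at most $6S$. Summing (23) over an orthonormal basis of $\mathcal U^\perp$ gives $\|(I-Q^{\otimes3})\nabla^3H\|_F^2\le Cn^2\log K$. Together with (22),
$$\langle T,\nabla^3H(X_t)\rangle^2\le Cn^3\Big(\frac S{n^{\omega_\star}}+\frac{\log K}n\Big)\|T\|_F^2.$$

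Insert this bound into (21) and then into (20). Since $d'^3\log K=o(K)$, (19) applies to $f_1$ and $z=B\zeta^\circ$ with $\delta^2=Cd'^3S/K^{\omega_\star}+o(1)$. Finally, $f-B\zeta$ and $f_1-B\zeta^\circ$ differ by $o(1)$ in $L^2$. Lemma 2.3 completes the proof. ∎

### F. Proof of Theorem 2: the matching circuit

Rank is submultiplicative and $\rho$ is multiplicative under tensor powers. So there are $n=O_\varepsilon(K)$, with $n\ge N+K$, and a tensor $T$ with $\operatorname{rank}(T)/\rho^2\le n^{\omega_\star+\varepsilon}$. Rescale it so that $T=\mathsf M_n+E$, with $E\perp\mathsf M_n$ and $\|E\|_F^2\le n^3/\rho^2$.

Define a randomized product $Y_1*Y_2$ by letting $\operatorname{tr}((Y_1*Y_2)Y_3)$ be the average of $\lceil K^\varepsilon/\rho^2\rceil$ independent copies of
$$T(O_1Y_1O_2^\top,\ O_2Y_2O_3^\top,\ O_3Y_3O_1^\top).$$
Here the $O_i$ are independent Haar orthogonal matrices. This product has size $O(K^{\omega_\star+2\varepsilon})$. We first bound its error $\mathcal N=Y_1*Y_2-Y_1Y_2$.

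Under $O(n)$, the space $\mathbb R^n\otimes\mathbb R^n$ splits into its scalar, traceless symmetric and antisymmetric parts. These are inequivalent and absolutely irreducible. The tensor space therefore splits into 27 such components $\sigma$ under $O(n)^3$, and the invariant one is spanned by $\mathsf M_n$. Thus each copy is unbiased, and Schur orthogonality gives
$$\mathbb E\big[\operatorname{tr}(\mathcal NY_3)^2\big]\le K^{-\varepsilon}n^3\max_{\sigma\text{ not invariant}}\frac{\|(Y_1\otimes Y_2\otimes Y_3)_\sigma\|_F^2}{\dim\sigma}.$$

If $\sigma$ has $j\le2$ scalar factors, then $\dim\sigma\ge cn^{6-2j}$. The numerator is at most $n^{-j}$ times the squared norm of the tensor with those $j$ index pairs contracted. Take $\|Y_1\|\le1$ and $Y_3=\mathbf e_ku^\top$ with $\|u\|\le1$. The squared norms of the contracted tensors are then at most:

- $n\|Y_2\|_F^2$ for $j=0$;
- $\|Y_2\|_F^2$ or $n\|Y_2\mathbf e_k\|^2$ for $j=1$;
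- $\|Y_2\mathbf e_k\|^2$ or $\|u^\top Y_1Y_2\|^2$ for $j=2$.

Hence
$$\mathbb E(u^\top\mathcal N\mathbf e_k)^2\le CK^{-\varepsilon}\Big(\frac{\|Y_2\|_F^2}{n^2}+\frac{\|Y_2\mathbf e_k\|^2+\|u^\top Y_1Y_2\|^2}n\Big).$$
Define a norm on random matrices by $[\mathcal N]^2=\sup_{\|W\|\le1}\mathbb E\|\operatorname{diag}(W\mathcal N)\|^2$, where $W$ is deterministic. Taking $u=W^\top\mathbf e_k$ and summing over $k$ gives
$$[\mathcal N]^2\le CK^{-\varepsilon}\|Y_1\|^2\|Y_2\|_F^2/n. \tag{24}$$
For any random matrix $M$ and deterministic $W$, we have $[WM]\le\|W\|[M]$. Summing over the $n$ cyclic shifts also gives $\mathbb E\|M\|_F^2\le n[M]^2$.

Fix $X$. Pad it with zeros, and $\Lambda$ with entries $a$, to size $n\times n$. Run (14) with $X^\top*(X*\hat P_j)$ in place of $X^\top XP_j$, using fresh rotations each time, and call the iterates $\hat P_j$. On $\Omega$, (24) shows that $\epsilon_j=[\hat P_j-P_j]$ obeys
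$$\epsilon_{j+1}\le(1-\tau a)\epsilon_j+CK^{-\varepsilon/2}(1+\epsilon_j).$$
Thus $\epsilon_J=O(K^{-\varepsilon/2})$. Off $\Omega$, the same estimates give $\epsilon_J\le(C+C\|X\|)^{CJ}$, whose contribution is negligible.

Put $\hat\zeta_k=(v_k-(\hat P_J)_{kk})/v_k^2$. Then $\mathbb E\|\hat B\hat\zeta-B\zeta\|^2\to0$. The circuit has degree $O(\log K)$ and size $O(K^{\omega_\star+2\varepsilon}\log K)$, and $\varepsilon$ is arbitrary. ∎

This argument treats each $X$ separately, so it remains valid when $\Lambda$ and $D$ depend on $X$.

## Appendix B. Proof of Theorem 1

Now $\Lambda$ and $D$ come from scalar EP and depend on $X$. We prove (12) and remove this dependence.

### A. Resampling the matrix

Regard $w^0$ and $\eta$ as the seed of a query algorithm that obtains $y$ from one product and then runs the procedure of Lemma 1. Call a transcript $\mathcal F$ *short* if it extends this run and has $(\log K)^{O(1)}$ products.

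We treat $\mu,\lambda,\Lambda,D$ as $\mathcal F$-measurable. Formally, one uses their computed values. The $O_\prec(K^{-10})$ differences are negligible in every estimate below.

For a short $\mathcal F$, set
$$\tilde X=Q_LXQ_R+G-Q_LGQ_R.$$
This matrix has the law of $X$ and is independent of $\mathcal F$. A tilde will denote a quantity computed from $\tilde X$ with the same $\Lambda$. Lemma 2 applies to such quantities conditionally on $\mathcal F$.

The matrix $\tilde X-X$ has polylogarithmic rank. Hence $\tilde\Sigma-\Sigma$, $\tilde A-A$ and $\tilde X^\top\tilde X-X^\top X$ have nuclear norm $O_\prec(1)$. It follows that
$$\operatorname{Tr}A-\lambda\prec K^{-1},\qquad\|\xi-\tilde\xi\|_1\prec1\quad\text{for }\xi\in\{\zeta,\zeta^{\rm c}\}. \tag{25}$$

### B. The cavity expansion

Fix $k$. Put $x=x_k$, let $X'$ consist of the other columns, and let $y'=y-xw_k^0$. The *cavity model* $(X',y')$ is an instance of (1) with $K-1$ unknowns, independent of $(x,w_k^0)$.

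Under its posterior, let $r=y'-X'w_{-k}$, and let $\Psi$ be the log-Laplace transform of $(r,w_{-k})$. We identify $x$ with $(x,0)$, and write $\Delta$ for the Laplacian in the first $N$ variables.

In the full posterior, $t=w_k-w_k^0$ has density
$$\pi(t)\propto\exp\big(-V(w_k^0+t)-t^2\|x\|^2/2+\Psi(tx)\big).$$
Given $t$, the other coordinates follow the cavity posterior tilted by $e^{tx^\top r}$.

Under every linear tilt, the potential has Hessian at least $aI+X'^\top X'$. By Brascamp–Lieb, $\operatorname{Cov}(r)\preceq I$, and $(r,w_{-k})$ has a bounded Poincaré constant. Its centered version $u$ therefore satisfies $\operatorname{Var}(u^\top Mu)\le C\|M\|_F^2$ for all $M$.

The derivatives of $\Psi$ are cumulants. In particular, $\Delta^2\Psi=\operatorname{Var}\|r-\mathbb Er\|^2-2\|\operatorname{Cov}r\|_F^2$. With Cauchy–Schwarz we obtain, everywhere,
$$\|\nabla^2\Psi(\gamma)-\nabla^2\Psi(0)\|_F\le C\|\gamma\|,\qquad\|\nabla\Delta\Psi\|\le C\sqrt N,\qquad|\Delta^2\Psi|\le CN. \tag{26}$$

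Define the remainders
$$\begin{aligned}\psi_2(t)&=\Delta\Psi(tx)-\Delta\Psi(0),\\ \psi_1(t)&=\nabla\Psi(tx)-\nabla\Psi(0)-t\nabla^2\Psi(0)x,\\ \psi_0(t)&=\Psi(tx)-tx^\top\nabla\Psi(0)-\tfrac12t^2x^\top\nabla^2\Psi(0)x.\end{aligned}$$
The identity $\mathbb E_xf(tx)-f(0)=N^{-1}\int_0^ts\,\mathbb E_x\Delta f(sx)\,ds$ and (26) bound their means by $Ct^2$, $Ct^2/\sqrt N$ and $Ct^4/N$, respectively. Their gradients in $x$ have Frobenius norms at most $C|t|\sqrt N$, $Ct^2\|x\|$ and $|t|\|\psi_1(t)\|$. Applying (13) three times gives
$$\|\psi_j(t)\|_{L^p}\le C_p(1+|t|)^4K^{j/2-1},\qquad j=0,1,2. \tag{27}$$

Using the untilted cavity posterior, set
$$A_k^*=I-\operatorname{Cov}(r),\qquad\ell_k^*=x^\top A_k^*x,\qquad h=x^\top\nabla\Psi(0).$$
Then $\pi\propto\nu e^{\psi_0}$, where
$$\nu(t)\propto\exp\big(-V(w_k^0+t)-\ell_k^*t^2/2+ht\big). \tag{28}$$
The cavity mean of $r$ is $\mathbb E[\eta\mid X',y']$, so $h\prec1$ and $\mathbb Eh^2\le1$.

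Both $\pi$ and $\nu$ are $a$-strongly log-concave, and both have logarithmic derivative $h-V'(w_k^0)\prec1$ at zero. Their tails beyond $|t|=K^\varepsilon$ are therefore negligible, also against the remainders, which grow polynomially. A polynomially fine grid makes (27) uniform on $|t|\le K^\varepsilon$, up to a factor $K^{O(\varepsilon)}$.

It follows that $\pi$ and $\nu$ give the same expectations to $w_k$, $w_k^2$, $V'(w_k)$ and $w_kV'(w_k)$, up to $O_\prec(K^{-1})$. Let $\langle\cdot\rangle$ denote the full posterior average and $\Sigma^*$ the posterior covariance. Integration by parts under $\nu$ gives, up to $O_\prec(K^{-1})$,
$$\langle V'(w_k)\rangle=\Gamma(m_k,\ell_k^*),\qquad\Sigma_{kk}^*=v(m_k,\ell_k^*),\qquad\operatorname{Cov}(V'(w_k),w_k)=1-\ell_k^*v(m_k,\ell_k^*). \tag{29}$$

Let $\lambda^*=\operatorname{Tr}(I-X\Sigma^*X^\top)\in[0,1]$. Since $y-Xw=r-tx$, the law of total variance gives
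$$\operatorname{tr}(X\Sigma^*X^\top)=\int\Delta\Psi(tx)\,\pi(t)\,dt+O(\|x\|^2).$$
The last term is the variance of the conditional mean, which is $\|x\|$-Lipschitz in $t$. By (27), $\lambda^*-\operatorname{Tr}A_k^*\prec K^{-1}$. Thus
$$\ell_k^*-\lambda^*=x^\top A_k^*x-\operatorname{Tr}A_k^*+O_\prec(K^{-1})\prec K^{-1/2}. \tag{30}$$

### C. First approximations of the mean and covariance

Integration by parts in the full posterior gives the exact identities
$$X^\top(Xm-y)+\langle V'(w)\rangle=0,\qquad X^\top X\Sigma^*+\operatorname{Cov}(V'(w),w)=I. \tag{31}$$
Insert (29) into the first identity and into the trace of the second:
$$X^\top(Xm-y)+\Gamma(m,\ell^*)\prec K^{-1/2},\qquad\lambda^*+\frac1N\sum_k\ell_k^*v(m_k,\ell_k^*)-1\prec K^{-1}. \tag{32}$$
By (30), $\Phi_1(m,\lambda^*)\prec1$ and $\Phi_2(m,\lambda^*)\prec K^{-1/2}$. Lemma 1 yields
$$m-\mu\prec1,\qquad\lambda^*-\lambda\prec K^{-1/2}. \tag{33}$$

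Put $\Lambda_k^*=\operatorname{Cov}(V'(w_k),w_k)/\Sigma_{kk}^*$. By (29), (30) and (33), $\|\Lambda^*-\Lambda\|_F\prec1$.

The variable $V'(w_k)-\Lambda_k^*w_k$ has bounded variance and is uncorrelated with $t$. The conditional mean of $w_{-k}$ given $t$ is affine in $t$, up to a component of $\psi_1(t)$. So each row of $\operatorname{Cov}(V'(w)-\Lambda^*w,w)$ is $O_\prec(K^{-1/2})$. The second identity in (31) now gives $\|(\Lambda+X^\top X)\Sigma^*-I\|_F\prec1$, and hence
$$\|\Sigma^*-\Sigma\|_F\prec1. \tag{34}$$

### D. Identifying the cavity precisions

We claim that
$$\ell_k^*-\lambda^*=\zeta_k+O_\prec(K^{-1}). \tag{35}$$
Let $\mu',\lambda',\Lambda',\Sigma',A'$ be the scalar EP quantities of the cavity model. They are independent of $x$. Applied to that model, (34) and (25) give $\|A_k^*-A'\|_F\prec1$ and $\operatorname{Tr}A'-\lambda'\prec K^{-1}$. So (30) becomes
$$\ell_k^*-\lambda^*=x^\top A'x-\lambda'+O_\prec(K^{-1}). \tag{36}$$

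It remains to compare the two scalar EP solutions. Put $t_0=\mu_k-w_k^0\prec1$ and $g=\Sigma'X'^\top x$. Given the cavity model, $g$ is centered Gaussian with covariance at most $(C/N)I$. In particular, $\|g\|_\infty\prec K^{-1/2}$.

Consider (5) and (6) for the data $(X',y'-t_0x)$. The pair $(\mu_{-k},\lambda)$ has residuals $0$ and $O(1/K)$.

The pair $(\mu'-t_0g,\lambda')$ has residuals $O_\prec(K^{-1/2})$ and $O_\prec(K^{-1})$. Indeed, the terms linear in $t_0$ cancel in (5), leaving $O(t_0^2\|g\|_4^2)$. In (6) they equal $t_0N^{-1}\sum_jc_jg_j$, with bounded $c_j$ independent of $x$, and the remainder is $O(t_0^2\|g\|^2/N)$.

Applying Lemma 1 to both pairs gives
$$\lambda-\lambda'\prec K^{-1},\qquad\mu_{-k}-\mu'+t_0g\prec K^{-1/2}.$$
Consequently
$$\delta_j\triangleq\Lambda_j-\Lambda_j'=t_0c_j'g_j+\varrho_j,$$
where $\|\varrho\|\prec K^{-1/2}$ and the $c_j'$ are bounded and independent of $x$. The resolvent identity, applied twice, gives
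$$L_k-x^\top A'x=\sum_j\delta_jg_j^2+O\Big(\sum_j\delta_j^2g_j^2\Big)=t_0\sum_jc_j'g_j^3+O_\prec(K^{-1}).$$
The cubic sum has mean zero in $x$, and its gradient is $O_\prec(K^{-1/2})$. By (13) it is $O_\prec(K^{-1})$.

With (36), this shows $\ell_k^*-\lambda^*=L_k-\lambda+O_\prec(K^{-1})$. By (30), $L_k-\lambda\prec K^{-1/2}$. This proves (35), and also $\|\zeta\|_\infty\prec K^{-1/2}$.

### E. Removing the dependence

Let $\xi\in\{\zeta,\zeta^{\rm c}\}$ and let $\mathcal F$ be short. Both $\|\xi\|_\infty$ and $\|\tilde\xi\|_\infty$ are $O_\prec(K^{-1/2})$. Together with (25) and $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$, this gives $\xi-\tilde\xi\prec K^{-1/4}$.

For every $\mathcal F$-measurable unit vector $u$, we then have
$$u^\top\xi\prec K^{-1/4},\qquad u^\top\Sigma D\xi\prec K^{-1/4}. \tag{37}$$
The first bound follows from Lemma 2.1 for $\tilde\xi$. The second follows from the first, applied to a larger short transcript that also computes $DPu$.

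Next, add $G$ to the seed, so that $Y=\tilde X-X$ is known. Querying $X^\top$ on a basis of the range of $Y$ reveals $M=\tilde X^\top\tilde X-X^\top X$, and the transcript remains short. The matrix $M$ has polylogarithmic rank and norm $O_\prec(1)$. Applying (37) to its eigenvectors gives $M\Sigma D\xi\prec K^{-1/4}$. Since $\Sigma-\tilde\Sigma=\tilde\Sigma M\Sigma$,
$$\Sigma D\xi-\tilde\Sigma D\tilde\xi\prec K^{-1/4}. \tag{38}$$

### F. Proof of the expansion (12)

Let $z=\Sigma D\zeta$. Then $z\prec1$, and $\|z\|_\infty\prec K^{-1/4}$ by (37). Put $\beta_k=|m_k-\mu_k|+|z_k|+K^{-1/2}$, so that $\|\beta\|\prec1$.

Let $\phi$ be either $\Gamma$ or $\ell v$. By (30), (33) and (35), with derivatives evaluated at $(\mu_k,\lambda)$,
$$\phi(m_k+z_k,\lambda^*)-\phi(m_k,\ell_k^*)=z_k\,\partial_s\phi-\zeta_k\,\partial_\ell\phi+\varrho_k,$$
where $|\varrho_k|\le O_\prec(1)\,(|z_k|+K^{-1/2})\beta_k$. Hence $\|\varrho\|\prec K^{-1/4}$ and $\|\varrho\|_1\prec1$.

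For $\phi=\Gamma$, the linear term is $\Lambda z-D\zeta=-X^\top Xz$ by (15). Thus (32) gives $\Phi_1(m+z,\lambda^*)\prec K^{-1/4}$.

For $\phi=\ell v$, the vectors of derivatives are $\mathcal F$-measurable and have norm $O(\sqrt K)$. By (37), the linear terms sum to $O_\prec(K^{1/4})$. Thus (32) gives $\Phi_2(m+z,\lambda^*)\prec K^{-3/4}$.

Lemma 1 and (38) now show that, for every short transcript,
$$\mu-m=\Sigma D\zeta+O_\prec(K^{-1/4})=\tilde\Sigma D\tilde\zeta+O_\prec(K^{-1/4}). \tag{39}$$

### G. Conclusion

Conditionally on $\mathcal F$, Theorem 2 applies to $\tilde X$ with $B=\tilde\Sigma D$. Since $D_kv_k=\kappa_k/2$, its constant $e$ is the one in (9).

*Upper bounds.* By (38) and (39), the estimators $\mu$ and $\mu-PD\zeta^{\rm c}$ have excess risks $\mathcal E_0+o(1)$ and $\mathcal E_1+o(1)$. The second is a circuit algorithm of size $O(K^2\log K)$ and degree $O(\log K)$. By Appendix A-F, the estimator $\mu-PD\hat\zeta$ has excess risk $o(1)$.

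*Lower bounds.* For a query algorithm, let $\mathcal F$ be the shortest transcript of Appendix B-A. For a circuit algorithm, let it also contain the first phase, so that the circuit is fixed given $\mathcal F$. In both cases
$$X=(X-Q_LXQ_R)+Q_L\tilde XQ_R$$
is a known affine function of $\tilde X$. Each product with $X$ is therefore simulated by one product with $\tilde X$. A circuit in $X$ becomes a circuit in $\tilde X$ of no larger size or degree.

Apply Theorem 2 conditionally to $f=\mu-\hat m$ and take expectations. Since $e$ is bounded, (39) and the triangle inequality in $L^2$ give (10) and (11).

*Positivity.* As $\theta$ is bounded away from $0$ and $1$, it suffices to bound $K^{-1}\sum_k\mathbb E\kappa_k^2$ from below. Let $\bar\kappa(\gamma,\ell)$ be the third cumulant of the density proportional to $e^{-V(w)-\ell w^2/2+\gamma w}$. The density (28) has mean $m_k+O_\prec(K^{-1})$ in the variable $w_k$. So (30) and (33) give
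$$\frac1K\sum_k\mathbb E\kappa_k^2=\mathbb E\,\bar\kappa(\ell_1^*w_1^0+h,\ \ell_1^*)^2+o(1).$$
Here $w_1^0$ has a positive density and is independent of $(h,\ell_1^*)$. For large $K$, this pair lies in $[-2,2]\times[c,2]$ with probability at least $1/2$, for some $c>0$.

If $\bar\kappa(\cdot,\ell)$ vanished identically, the corresponding log-Laplace transform would be quadratic, and the prior would be Gaussian. Otherwise, $(h,\ell)\mapsto\mathbb E\,\bar\kappa(\ell w_1^0+h,\ell)^2$ is continuous and positive on that compact rectangle, so it is bounded away from zero. This completes the proof of Theorem 1. ∎
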